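# Greedy GraB: Beating Random Reshuffling without Small Prefix Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Balancing (GraB) orders training examples so that the prefix sums of centered gradients stay small, and it provably converges faster than random reshuffling (RR). The fast rate relies on a randomized sign rule, while GraB's experiments use a deterministic greedy rule. In this paper, we determine what the greedy version guarantees. It fails to keep prefix sums small, even in the plane. However, it always controls the average absolute inner product between each centered gradient and *its own* prefix sum, and this suffices when the curvature of each loss is aligned with its gradient. On binary logistic regression, and on smooth two-layer classifiers of width at least $n$, greedy GraB converges at the rate $O(T^{-2/3})$, where $n$ is the number of examples and $T$ the number of steps. The bound is deterministic and has none of the dimension, rank or logarithmic factors in the known bounds for randomized rules. Under aligned curvature this rate is worst-case optimal among all orderings, and RR is slower by a factor $n^{1/3}$. Without alignment the comparison can reverse: greedy GraB can sort the data by label from every initial order, and be slower than RR by a factor $n^{1/3}$.

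## 1 Introduction

Training a model on $n$ examples amounts to minimizing $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\mathbb R^d$. In epoch $k$, permutation-based SGD picks an order $\sigma_k$ and runs

$$w\leftarrow w-\alpha\nabla f_{\sigma_k(t)}(w),\qquad t=1,\dots,n.$$

Let $w_k$ be the iterate at the start of epoch $k$. After $K$ epochs, or $T=nK$ steps, we measure the error by

$$\mathcal E=\frac1K\sum_{k=1}^K\|\nabla f(w_k)\|^2 .$$

Random Reshuffling (RR) draws each order uniformly and achieves $O(n^{1/3}T^{-2/3})$ (Mishchenko et al., 2020). Lu, Guo and De Sa (2022) removed the factor $n^{1/3}$ with GraB. It assigns a sign to each gradient and uses the signs to build the next order. If the signed prefix sums are $\tilde O(1)$, the unsigned ones soon become $\tilde O(1)$ too. Making the latter small is called *herding*, and it yields the fast rate.

That paper gives two sign rules. The randomized rule of Alweiss et al. (2021) has the required guarantee, but it needs a bound on the gradients and a tuning parameter. The rule that the authors run and recommend picks whichever sign makes the running sum shorter. Its signed sums can reach $\sqrt n$ (Spencer, 1977), in which case the herding analysis returns only the rate of RR. This suggests a question:

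> *If greedy balancing does not solve herding, what does it solve, and is that enough to beat Random Reshuffling?*

We make the following contributions.

- We introduce the *diagonal herding* objective and show that greedy balancing reduces it to $O(1)$ in every dimension, although ordinary herding can fail forever (Section 3).
- We prove a convergence bound for unmodified greedy GraB under an *aligned curvature* condition. The bound also covers the offline greedy ordering of Lu, Meng and De Sa (2022) (Section 4).
- We prove matching lower bounds. Each of greedy GraB and RR can beat the other by a factor $n^{1/3}$ (Section 5).
- We compute the bound for logistic regression, two-layer networks, softmax regression and Huber regression (Section 6).

## 2 Related Work

Later analyses of GraB obtain fast rates from randomized signs. Cooper et al. (2023) balance pairs of gradients. Carrell et al. (2025) use a thinning rule to replace the dimension by an approximate rank of the gradient matrix. Cha et al. (2023) prove $\Omega(T^{-2})$ lower bounds for arbitrary orders on strongly convex problems. For strongly convex problems with Lipschitz Hessians, RR has rate $\tilde\Theta(T^{-2}+n^2T^{-3})$ (Safran and Shamir, 2020; Li, 2026).

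Less is known about greedy signs. Aru et al. (2018) study independent random inputs. The closest result is that of Czerwiński et al. (2026), who bound the greedy sums by $(2/\delta)^{d-1}$ when the inputs have finitely many directions with a separation parameter $\delta$. They note that this applies to GraB. We need no such condition, and we do not show that the sums are small.

Several ingredients are borrowed. Lemma 2 is the computation behind the reordering inequality of Chobanyan (1994) and Harvey and Samadi (2014), kept separately for each example. The descent inequality (6) is from Lu, Guo and De Sa (2022). Our curvature condition is a directional variant of $(L_0,L_1)$-smoothness (Zhang et al., 2020). The small Hessian of wide networks was observed by Liu et al. (2020). The piecewise quadratic in our lower bounds follows Rajput et al. (2020) and Cha et al. (2023).

## 3 Diagonal Herding with Greedy Signs

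Algorithm 1 restates Algorithms 4 and 5 of Lu, Guo and De Sa (2022). Vector norms are Euclidean throughout.

> **Algorithm 1: Greedy GraB**
>
> **Input:** $w_1$, any order $\sigma_1$, step size $\alpha$, stale mean $m_1=0$. For $k=1,\dots,K$:
>
> 1. Set $w\leftarrow w_k$ and $s\leftarrow0$.
> 2. For $i=\sigma_k(1),\dots,\sigma_k(n)$:
>    - compute $g_{k,i}=\nabla f_i(w)$ and $z_{k,i}=g_{k,i}-m_k$;
>    - set $\epsilon_{k,i}=+1$ if $\langle s,z_{k,i}\rangle<0$, and $\epsilon_{k,i}=-1$ otherwise;
>    - update $s\leftarrow s+\epsilon_{k,i}z_{k,i}$ and $w\leftarrow w-\alpha g_{k,i}$.
> 3. Set $w_{k+1}=w$ and $m_{k+1}=\frac1n\sum_i g_{k,i}$.
> 4. Let $\sigma_{k+1}$ list the examples with sign $+1$ in order, then those with sign $-1$ in reverse.

*Offline greedy ordering* instead stores the vectors $g_{k,i}-m_{k+1}$. It builds $\sigma_{k+1}$ by repeatedly appending the unused vector that makes the prefix sum shortest.

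**Herding fails.** We first hold the vectors fixed. One round of greedy signing and reordering is called a *pass*. Repeating passes need not help.

**Statement 1.** *For infinitely many $n$, there is an ordered zero-sum list of $n$ vectors in the unit disk that has a prefix sum of norm $\Omega(\sqrt n)$ after any number of passes.*

**A different objective.** For a family $z=(z_1,\dots,z_n)$ of vectors, write

$$|z|_1=\tfrac1n\sum_i\|z_i\|,\qquad |z|_2^2=\tfrac1n\sum_i\|z_i\|^2,\qquad |z|_\infty=\max_i\|z_i\|.$$

Write $j\prec i$ if $j$ precedes $i$ in $\sigma$. Define the prefix sum seen by example $i$, and the *diagonal herding objective*, by

$$(P_\sigma z)_i=\sum_{j\prec i}z_j+\tfrac12z_i,\qquad V(\sigma)=\frac1n\sum_{i=1}^n\big|\langle z_i,(P_\sigma z)_i\rangle\big|.$$

If $S_t$ denotes the $t$-th prefix sum, then $2nV(\sigma)$ is the total variation of $t\mapsto\|S_t\|^2$.

**Theorem 1.** *Let $\sum_i z_i=0$. If one pass turns $\sigma$ into $\sigma'$, then*

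$$V(\sigma')\le\tfrac12\big(V(\sigma)+|z|_2^2\big).$$

*From any initial order, $V\le\frac32|z|_2^2$ after $\lceil\log_2n\rceil$ or more passes.*

For comparison, take equally many scalars $+1$ and $-1$. Every order has $V\ge\frac12$, and a random order has $\mathbb EV=\Theta(\sqrt n)$.

**Why this objective matters.** Let $\xi_i(w)=\nabla f_i(w)-\nabla f(w)$. Near a stationary point $w$, example $i$ is visited at about $w-\alpha u$, where $u=(P_\sigma\xi)_i$. Its gradient is then off by about $\alpha\nabla^2f_i(w)u$. Herding bounds this error through $\|u\|$. In logistic regression, however, $\nabla^2f_i$ has rank one and points along $\nabla f_i$. Example $i$ therefore responds only to the component of $u$ that $V$ measures.

## 4 Greedy GraB: Convergence under Aligned Curvature

Two difficulties arise in passing from fixed vectors to SGD.

- **Challenge I.** Greedy signs are discontinuous in their inputs, which are stale and imperfectly centered. We cannot compare them with the signs that exact gradients would receive.
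- **Challenge II.** Within an epoch the iterate may really move a distance of order $\alpha\sqrt n$. Bounding staleness through this distance would bring back a power of $n$.

For the first, we show that the prefix sums approach a convex set of families with small diagonal objective, and that this survives perturbation of the inputs. For the second, we measure staleness by the average change in each example's own gradient, which is also the quantity we need to bound.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 2 (Bounded variance).** For all $w$, $|\xi(w)|_2\le\varsigma$.

Call $w$ *near-stationary* if $\|\nabla f(w)\|\le\varsigma/\sqrt n$.

**Assumption 3 (Aligned curvature).** There are $L_0,L_1\ge0$ with the following property. At every near-stationary $w$, there are $a_1,\dots,a_n\ge0$ with mean at most $L_0$ such that, for all $i$ and all $u\in\operatorname{span}\{\xi_j(w)\}_j$,

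$$\|\nabla f_i(w+u)-\nabla f_i(w)\|\le a_i\|u\|+L_1\big(|\langle\nabla f_i(w),u\rangle|+L\|u\|^2\big).$$

**Assumption 4 (PL condition).** For some $0<\mu\le L$ and all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.

**Remarks on the assumptions.** Assumption 3 always holds with $(L_0,L_1)=(L,0)$, and it is useful when $L_0$ is much smaller. By integration along a segment, it follows from Assumption 1 and the simpler condition

$$\|\nabla^2f_i(w)u\|\le L_0\|u\|+L_1|\langle\nabla f_i(w),u\rangle|\qquad\text{for all }i,w,u.\tag{1}$$

**Theorem 2.** *Under Assumptions 1–3, let $F=f(w_1)-f^*$ and*

$$\Lambda=L_1\varsigma^2+\sqrt n\,L_0\varsigma,\qquad \alpha=\min\Big\{\frac1{128nL},\ \frac1{10}\Big(\frac F{\Lambda^2T}\Big)^{1/3}\Big\}.$$

*From every initial order, Algorithm 1 satisfies*

$$\mathcal E\le58\Big(\frac{\Lambda F}{T}\Big)^{2/3}+\frac{512LF+\varsigma^2}{K}.$$

*If Assumption 4 also holds, then for every $\alpha\le1/(128nL)$,*

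$$f(w_{K+1})-f^*\le e^{-\alpha\mu T/2}\Big(F+\frac{\varsigma^2}L\Big)+\frac{900\,\alpha^2\Lambda^2}{\mu}.$$

*Both bounds also hold for offline greedy ordering if $|\xi(w)|_\infty\le\varsigma$ for all $w$.*

Once $K\ge512(L/\mu)\log T$, the choice $\alpha=4\log T/(\mu T)$ gives the PL rate $\tilde O(\Lambda^2/(\mu^3T^2))+(F+\varsigma^2/L)/T^2$. The proof uses the PL inequality only at $w_1,\dots,w_K$. By induction, it is enough to assume it on the sublevel set $f-f^*\le F+\varsigma^2/L+900\alpha^2\Lambda^2/\mu$.

**Comparison with known rates.** The standard bound for RR has $\sqrt nL\varsigma$ in place of $\Lambda$. The bound for randomized GraB has $\tilde O(L_{2,\infty}\varsigma)$, where the cross-norm smoothness constant $L_{2,\infty}$ can be $\sqrt d\,L$, even for logistic regression. Greedy GraB pays $\sqrt n$ only on the unaligned part of the curvature, and it never pays for the dimension.

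*Table 1: Leading terms. The last three rows are results of this paper.*

| Ordering | Problem | Rate for $\mathcal E$ | Rate under PL |
|---|---|---|---|
| RR | smooth | $O(n^{1/3}T^{-2/3})$ | $\tilde O(nT^{-2})$ |
| Randomized GraB | smooth | $\tilde O(d^{1/3}T^{-2/3})$ | $\tilde O(dT^{-2})$ |
| Randomized thinning | gradient rank $r$ | – | $\tilde O(rT^{-2})$ |
| Greedy GraB | logistic regression | $O(T^{-2/3})$ | $\tilde O(T^{-2})$ |
| Greedy GraB | two layers, width $M$ | $O((1+n/M)^{1/3}T^{-2/3})$ | $\tilde O((1+n/M)T^{-2})$ |
| Greedy GraB | smooth | $\Theta(n^{1/3}T^{-2/3})$ | $\tilde O(nT^{-2})$ |

## 5 Lower Bounds: When Greedy Wins and When It Loses

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$ be even, let $L,\varsigma,F>0$, and let $K$ be large enough in terms of these. Each part below holds for some problem with convex $L$-smooth components, $|\xi(w)|_\infty\le\varsigma$ and $f(w_1)-f^*\le F$. The lower bounds hold for every $\alpha\in(0,1/L]$.*

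*(a) With $(L_0,L_1)=(0,2L/\varsigma)$, every sequence of orders has $\mathcal E\ge c(L\varsigma F/T)^{2/3}$.*

*(b) With $(L_0,L_1)=(0,2L/\varsigma)$, RR has $\mathbb E\mathcal E\ge c\,n^{1/3}(L\varsigma F/T)^{2/3}$.*

*(c) Suppose $F\ge\varsigma^2/(nL)$. With $(L_0,L_1)=(L,0)$, both greedy methods have $\mathcal E\ge c\,n^{1/3}(L\varsigma F/T)^{2/3}$ from every initial order. On the same problem, RR with a suitable step size has $\mathbb E\mathcal E\le13(L\varsigma F/T)^{2/3}$.*

By (a) and (b), greedy GraB is worst-case optimal up to a constant on this aligned class, even against orders chosen with full knowledge of the problem, while RR is not. By (a) and (c), neither term of $\Lambda$ can be removed.

**How greedy fails.** In (c), the examples carry two labels and their gradients are nearly orthogonal. The greedy rule sees only the signs of inner products, so tiny correlations decide everything. For $\alpha\le1/(8nL)$, the first epoch, which is uncentered, sorts the data by label. Every later epoch merely reverses this order.

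## 6 Applications

We now evaluate $\Lambda$ for standard models. In each case $L$ and $\varsigma$ are bounded by absolute constants. Let $\ell(t)=\log(1+e^{-t})$.

**Proposition 1.** *Suppose the features satisfy $\|x_i\|\le1$.*

1. ***Logistic regression.*** *If $f_i(w)=\ell(y_i\langle x_i,w\rangle)$ with $y_i=\pm1$, we may take $\Lambda=1$.*
2. ***Two-layer networks.*** *Let $f_i(w)=\ell\big(y_iM^{-1/2}\sum_{j=1}^Mc_j\chi(\langle x_i,w^{(j)}\rangle)\big)$, with fixed $c_j=\pm1$ and a $C^2$ activation satisfying $|\chi'|,|\chi''|\le1$. We may take $\Lambda=1+\sqrt{n/M}$.*
3. ***Softmax regression.*** *Suppose that at near-stationary points, the probability assigned outside the label and its strongest rival is at most $\bar\pi$ on average over the examples. We may take $\Lambda=O(1+\sqrt n\,\bar\pi)$.*
4. ***Huber regression with unit threshold.*** *Suppose that at near-stationary points, at most $bn^{3/4}$ residuals are below $n^{-1/4}$ in absolute value. We may take $\Lambda=(1+b)n^{1/4}$.*

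In particular, on every such logistic regression problem, in every dimension and from every initial order,

$$\mathcal E\le58(F/T)^{2/3}+(128F+1)/K.$$

If the logistic loss has a minimizer, it is strongly convex on each sublevel set within the span of the features. The rate $\tilde O(T^{-2})$ then applies as well. It has no counterpart of the term $n^2T^{-3}$ in the bound for RR, which dominates that bound for the first $n$ epochs.

## 7 Conclusion

Greedy balancing solves diagonal herding rather than herding. This gives an optimal, deterministic and dimension-free rate when curvature is aligned with the gradients, and it can be worse than shuffling otherwise. Like the original analysis of GraB, our upper bounds concern epoch-boundary iterates of single-example SGD with step size $O(1/(nL))$. They do not cover momentum or mini-batch gradients, and we report no experiments. For softmax regression the gain is conditional on $\bar\pi$ being small, and we do not know whether this is necessary.

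## Appendix A: Theoretical Analysis

We write $\epsilon z$ for the family $(\epsilon_iz_i)_i$, and we use the elementary bounds

$$|z|_1\le|z|_2\le\sqrt n|z|_1,\qquad|z|_\infty\le\sqrt n|z|_2,\qquad|P_\sigma z|_\infty\le n|z|_1.\tag{2}$$

If $\sum_iz_i=0$, then $(P_\sigma z)_i=\frac12\big(\sum_{j\prec i}z_j-\sum_{j\succ i}z_j\big)$, so

$$|P_\sigma z|_\infty\le\tfrac n2|z|_1.\tag{3}$$

Set $\eta=\alpha nL$, $q_0=0$, and

$$G_k=\|\nabla f(w_k)\|,\quad D_k=\frac1n\sum_i\|g_{k,i}-\nabla f_i(w_k)\|,\quad q_k=G_k+D_k,\quad Q_k=\sum_{j=1}^k2^{j-k}q_j.$$

Then

$$\|m_{k+1}\|\le q_k,\qquad|g_k-\xi(w_k)|_1\le q_k,\qquad|\xi(w_{k+1})-\xi(w_k)|_1\le\eta q_k.\tag{4}$$

The last bound holds because $w_{k+1}=w_k-\alpha nm_{k+1}$ and centering a family does not increase $|\cdot|_2$. The lemmas used below are proved in Section A.6.

### A.1 Details of Statement 1

Let $n=2N$ with $N\ge3$ odd, and let $\delta=1/(3\sqrt n)$. Define a palindrome $X$ by $X_1=X_N=(0.4,0)$ and $X_t=((-1)^{t+1},\delta)$ for $1<t<N$. Along the doubled list $(X,X)$, the prefix sums have first coordinates

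$$0.4,\,-0.6,\,\dots,\,0.4,\,-0.6,\,-0.2,\ \ 0.2,\,-0.8,\,\dots,\,0.2,\,-0.8,\,-0.4.$$

Every vector after the first has a negative inner product with the preceding sum. For $(0.4,0)$ this is immediate. For the others, the first coordinate contributes at most $-0.2$ and the second at most $n\delta^2=1/9$.

On the zero-sum list $(X,-X)$, the first sign is $-1$. By induction, the first half receives $-1$ and the second half receives $+1$. The new list is $(-X,X)$, and by symmetry the next is $(X,-X)$ again. The middle prefix sum always has norm at least $(N-2)\delta=\Omega(\sqrt n)$. Halving all vectors puts them in the unit disk and changes no sign. ∎

### A.2 Proof of Theorem 1

Let $b=P_\sigma(\epsilon z)$. By Lemma 2,

$$|\langle z_i,(P_{\sigma'}z)_i\rangle|\le\tfrac12|\langle z_i,(P_\sigma z)_i\rangle|+\tfrac12|\langle z_i,b_i\rangle|.$$

Averaging over $i$ and applying Lemma 1 gives the first claim. By (3), every order has $V\le\frac n2|z|_2^2$. After $j$ passes, $V\le(1+2^{-j-1}n)|z|_2^2$, which gives the second. ∎

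### A.3 Proof of Theorem 2

For $\gamma\in[\frac34,1]$, give scalar sequences the norm $\|x\|_\gamma^2=\sum_{k=1}^K\gamma^{K-k}x_k^2$. Delaying a sequence by $j$ places multiplies this norm by at most $\gamma^{-j/2}$. Therefore

$$\|Q\|_\gamma\le\sum_{j\ge0}(2\sqrt\gamma)^{-j}\|q\|_\gamma\le\tfrac52\big(\|G\|_\gamma+\|D\|_\gamma\big).$$

Also $\sum_k\gamma^{K-k}4^{-k}\le\gamma^K$, and $17\eta\cdot\frac52\le\frac13$ since $\eta\le1/128$. Lemma 5 now gives

$$\|D\|_\gamma\le10\alpha\Lambda\|\mathbf 1\|_\gamma+\eta\varsigma\gamma^{K/2}+\tfrac13\big(\|G\|_\gamma+\|D\|_\gamma\big).$$

Rearranging and squaring,

$$\|D\|_\gamma^2\le\tfrac12\|G\|_\gamma^2+900\alpha^2\Lambda^2\|\mathbf 1\|_\gamma^2+9\eta^2\varsigma^2\gamma^K.\tag{5}$$

Since $\eta\le1$ and $\|m_{k+1}-\nabla f(w_k)\|\le D_k$, smoothness gives

$$f(w_{k+1})-f(w_k)\le-\alpha n\langle\nabla f(w_k),m_{k+1}\rangle+\tfrac{\alpha n}2\|m_{k+1}\|^2\le\tfrac{\alpha n}2\big(D_k^2-G_k^2\big).\tag{6}$$

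Summing (6) and using (5) with $\gamma=1$, we obtain

$$\mathcal E\le\frac{4F}{\alpha T}+1800\alpha^2\Lambda^2+\frac{18\eta^2\varsigma^2}K.$$

For the stated $\alpha$, the three terms are at most $40(\Lambda F/T)^{2/3}+512LF/K$, $18(\Lambda F/T)^{2/3}$ and $\varsigma^2/K$, respectively. This proves the first bound.

In the PL case, take $\gamma=1-\alpha n\mu/2$. Then (6) implies

$$f(w_{k+1})-f^*\le\gamma\big(f(w_k)-f^*\big)+\tfrac{\alpha n}2\big(D_k^2-\tfrac12G_k^2\big).$$

Unroll this recursion and apply (5). The second bound follows from $\|\mathbf 1\|_\gamma^2\le2/(\alpha n\mu)$, $\frac92\alpha n\eta^2\le1/L$ and $\gamma^K\le e^{-\alpha\mu T/2}$. ∎

### A.4 Proof of Theorem 3

Give half of the examples the label $y_i=+1$ and half the label $y_i=-1$. For an order $\sigma$, let $Y_t=\sum_{\tau<t}y_{\sigma(\tau)}$, and define its *spread* by

$$\operatorname{sp}(\sigma)=\min_{b\in\mathbb R}\frac1n\sum_{t=1}^n|Y_t-b|.$$

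Let $\psi(p)=\frac14p^2+\frac14\max\{p,0\}^2$. Given $\nu,B>0$, put $\delta=(L\nu BF/T)^{1/3}$, $\lambda=\delta^2/F$, and

$$f_i(p_1,p_2,p_3)=L\psi(p_1)+L\psi(p_2)+\nu y_i(p_1-p_2)+\tfrac\lambda2p_3^2.\tag{7}$$

Start at $(0,0,\delta/\lambda)$, where $f-f^*=F/2$. For large $K$ we have $\lambda\le L/8$ and $\delta\le\nu$, and the components are convex and $L$-smooth. By Lemma 6, it suffices to show that the expected spread is at least $B$ from the second epoch on, whenever $\eta\le1/8$.

**Parts (a) and (b).** Take $\nu=\varsigma/\sqrt2$. The vectors $\xi_i$ have norm $\varsigma$ and span a line. For $u$ on this line and near-stationary $w$, we have $|\langle\nabla f_i(w),u\rangle|\ge\varsigma\|u\|/2$, since $n\ge4$. So Assumption 3 holds with $(0,2L/\varsigma)$.

Pairing $Y_{2j-1}$ with $Y_{2j}$ shows that every order has spread at least $\frac12$. Taking $B=\frac12$ proves (a).

For (b), pair $Y_t$ with $Y_{t+n/2}$. Their difference $W$ is a sum of $n/2$ labels drawn without replacement, so $\mathbb EW^2=n^2/(4(n-1))\ge n/4$. The mean of a convex function of such a sum is at most its mean under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb EW^4\le3n^2/4$. Hölder's inequality gives

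$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt n/7.$$

Taking $B=\sqrt n/14$ proves (b).

**Part (c): the problem.** Put $\omega=\varsigma/\sqrt n$, $\nu=\omega/10$ and $B=n/8$. Consider the complete graph on the examples, with weight $\frac32\omega^2$ between equal labels and $\frac12\omega^2$ between different labels. Its Laplacian is the Gram matrix of some $h_1,\dots,h_n\in\mathbb R^n$. These satisfy $\sum_ih_i=0$, $\|h_i\|^2=(n-\frac32)\omega^2$, and, for $i\ne j$,

$$\langle h_i,h_j\rangle=\begin{cases}-\frac32\omega^2&\text{if }y_i=y_j,\\-\frac12\omega^2&\text{if }y_i\ne y_j.\end{cases}$$

Add $\frac L2p_4^2+\langle h_i,p'\rangle$ to (7), with new variables starting at $p_4=\omega/L$ and $p'=0$. The initial gap is $F/2+\omega^2/(2L)\le F$, and $\|\xi_i\|^2=\|h_i\|^2+2\nu^2\le\varsigma^2$. Given the orders, the first three coordinates evolve as before, so Lemma 6 still applies.

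**Part (c): the greedy orders.** Assume $\eta\le1/8$. The vectors being balanced have the form $z_i=(\zeta_i,h_i)$ with $\zeta_i\in\mathbb R^4$.

The update maps of $p_1$ and $p_2$ are nondecreasing, and checking the endpoints shows that they preserve $[-2\nu/L,\nu/L]$. Thus $|L\psi'|\le\nu$ throughout, and the first two coordinates of $\zeta_i$ are at most $3\nu$ in absolute value. The third is at most $\delta\le\nu$ in absolute value. Together these coordinates change any inner product by at most $19\nu^2=0.19\omega^2$.

After $\tau$ steps, the fourth coordinate of the gradient is $\omega(1-\alpha L)^\tau$. In the first epoch of Algorithm 1 it is uncentered and lies in $[\frac78\omega,\omega]$. So for $i\ne j$,

$$\langle z_i,z_j\rangle\le(-1.5+1+0.19)\,\omega^2<0\quad\text{if }y_i=y_j,$$

$$\langle z_i,z_j\rangle\ge(-0.5+0.76-0.19)\,\omega^2>0\quad\text{if }y_i\ne y_j.$$

By induction along the epoch, $\epsilon_iy_i$ is the same for all $i$. Hence $\sigma_2$ is sorted by label.

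In later epochs, the centered fourth coordinate is at most $2\eta\omega\le\omega/4$ in absolute value. So $\|\zeta_i\|^2\le0.26\omega^2$, and $\langle z_i,z_j\rangle<0$ for all $i\neq j$. All signs then equal the first one, and the order stays sorted.

For offline greedy ordering, $\|\zeta_i\|^2\le0.26\omega^2$ in every epoch. Suppose the $t\ge1$ vectors chosen so far share a label and have sum $s$. The next choice minimizes $2\langle s,z_i\rangle+\|\zeta_i\|^2$. This is at most $(-2.48t+0.26)\omega^2$ for the same label and at least $-1.52t\omega^2$ for the other. So this method also sorts the data.

For a sorted order, pairing $Y_t$ with $Y_{t+n/2}$ gives

$$\operatorname{sp}(\sigma)\ge\frac1n\sum_{j=0}^{n/2-1}\Big|\frac n2-2j\Big|\ge\frac n8.$$

Since $\nu B=\sqrt n\,\varsigma/80$, the lower bound follows.

**Part (c): RR.** Only the first four coordinates affect $\nabla f$, so we restrict the problem to them. Smoothness and (4) give $D_k\le\alpha LH_k+\eta q_k$, where $H_k=\frac1n\sum_t\sqrt2\,\nu|Y_t|$. Under RR, $\mathbb EH_k^2\le2n\nu^2\le\varsigma^2$. For $\eta\le1/3$ we get $D_k^2\le\frac92\alpha^2L^2H_k^2+\frac12G_k^2$, and (6) yields

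$$\mathbb E\mathcal E\le\frac{4F}{\alpha T}+9\alpha^2L^2\varsigma^2.$$

Take $\alpha=(F/(L^2\varsigma^2T))^{1/3}$, which has $\eta\le1/3$ for large $K$. ∎

### A.5 Proof of Proposition 1

*Parts 1 and 2.* Here $f_i=\ell\circ\phi_i$ with $\|\nabla\phi_i\|\le1$ and $\|\nabla^2\phi_i\|\le\beta$. For the linear model $\beta=0$. For the network $\beta=M^{-1/2}$, because $\nabla^2\phi_i$ is block diagonal with blocks $\pm M^{-1/2}\chi''x_ix_i^\top$. We have

$$\nabla^2f_i\,u=\ell''\langle\nabla\phi_i,u\rangle\nabla\phi_i+\ell'\nabla^2\phi_i\,u,\qquad0\le\ell''\le|\ell'|\le1.$$

So (1) holds with $(L_0,L_1)=(\beta,1)$, and we may take $\varsigma=1$ and $L=\frac14+\beta$.

*Part 3.* Take $L=1$ and $\varsigma=\sqrt2$. Let $\pi$ be the predicted distribution, $y$ the label, $\theta=1-\pi_y$, and $\pi'$ the distribution $\pi$ conditioned on the wrong classes. In the logits, the gradient is $r=\theta(\pi'-e_y)$. By the law of total covariance, the Hessian is

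$$\operatorname{diag}\pi-\pi\pi^\top=(1-\theta)(\pi'-e_y)r^\top+\theta\big(\operatorname{diag}\pi'-\pi'\pi'^\top\big).$$

The second matrix is positive semidefinite, with trace at most $a_i:=2\theta(1-\max_j\pi'_j)$. Hence

$$\|\nabla^2f_i\,u\|\le a_i\|u\|+\sqrt2\,|\langle\nabla f_i,u\rangle|.$$

The Hessian is Lipschitz with an absolute constant, so the Taylor remainder is $O(\|u\|^2)$. Assumption 3 follows with $L_0=2\bar\pi$ and $L_1=O(1)$.

*Part 4.* Take $L=\varsigma=1$. We have $\|\nabla f_i(w+u)-\nabla f_i(w)\|\le|\langle x_i,u\rangle|$. If the residual has absolute value at least $n^{-1/4}$, this is at most $n^{1/4}|\langle\nabla f_i(w),u\rangle|$, and we set $a_i=0$. Otherwise we set $a_i=1$. Thus $(L_0,L_1)=(bn^{-1/4},n^{1/4})$. ∎

### A.6 Technical Lemmas

**Lemma 1.** *Let $s_0=0,s_1,\dots,s_n$ be the prefix sums of $\epsilon z$ in the order $\sigma$, and suppose*

$$\sum_{t=1}^n\max\big\{\|s_t\|^2-\|s_{t-1}\|^2,\,0\big\}\le nZ^2.\tag{8}$$

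*Then $b=P_\sigma(\epsilon z)$ satisfies $|b|_\infty\le\sqrt nZ$ and $\frac1n\sum_i|\langle z_i,b_i\rangle|\le Z^2$.*

*Greedy signs satisfy (8) with $Z=|z|_2$. For zero-sum $z$, the offline greedy order with all signs $+1$ satisfies (8) with $Z=|z|_\infty$.*

*Proof.* For $i=\sigma(t)$, we have $b_i=\frac12(s_{t-1}+s_t)$, and so

$$2\epsilon_i\langle z_i,b_i\rangle=\|s_t\|^2-\|s_{t-1}\|^2.$$

The sequence $\|s_t\|^2$ starts at zero and is nonnegative. Its maximum and its total decrease are therefore both at most its total increase. This proves the two bounds.

A greedy sign makes $\langle s_{t-1},\epsilon_iz_i\rangle\le0$, so the increase at that step is at most $\|z_i\|^2$. In the offline method, the unused vectors sum to $-s_{t-1}$. One of them has a nonpositive inner product with $s_{t-1}$, so the best choice increases the squared norm by at most $|z|_\infty^2$. ∎

The $\Omega(n)$ example for offline greedy ordering in Lu, Guo and De Sa (2022) is computed on uncentered vectors, so it does not conflict with this lemma.

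**Lemma 2.** *Let $\sigma'$ be obtained by reordering $\sigma$ with arbitrary signs $\epsilon$. For every zero-sum family $z$,*

$$P_{\sigma'}z=\tfrac12\,\epsilon\,P_\sigma z+\tfrac12P_\sigma(\epsilon z).$$

*Proof.* Let $\prec$ refer to $\sigma$. If $\epsilon_i=+1$, the predecessors of $i$ in $\sigma'$ are the positive $j\prec i$. So

$$(P_{\sigma'}z)_i=\sum_{j\prec i}\tfrac{1+\epsilon_j}2z_j+\tfrac12z_i.$$

If $\epsilon_i=-1$, the successors of $i$ in $\sigma'$ are the negative $j\prec i$. Since the total sum is zero,

$$(P_{\sigma'}z)_i=-\sum_{j\prec i}\tfrac{1-\epsilon_j}2z_j-\tfrac12z_i.$$

Both expressions agree with the claimed formula. ∎

In Lemmas 3–5, we work under Assumptions 1–3 with $\eta\le1/128$. For the offline method we also assume $|\xi(w)|_\infty\le\varsigma$. Fix $k$, write $\xi=\xi(w_k)$, and define

$$\mathcal U=\Big\{u:\ u_i\in\operatorname{span}\{\xi_j\}_j\text{ for all }i,\quad|u|_\infty\le2\sqrt n\,\varsigma,\quad\frac1n\sum_i|\langle\xi_i,u_i\rangle|\le6\varsigma^2\Big\}.$$

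This set is compact and convex, contains $0$, and is invariant under $u\mapsto\epsilon u$ for any signs. Distances to it are measured in $|\cdot|_\infty$.

**Lemma 3.** *Suppose $|z-\xi|_1\le\rho$, and (8) holds with $Z\le2\max\{\varsigma,\sqrt n\rho\}$. Then $\operatorname{dist}(P_\sigma(\epsilon\xi),\mathcal U)\le3n\rho$.*

*Proof.* By (2), $b=P_\sigma(\epsilon z)$ is within $n\rho$ of $P_\sigma(\epsilon\xi)$. If $\sqrt n\rho>\varsigma$, Lemma 1 gives $|b|_\infty\le2n\rho$, and we use $0\in\mathcal U$.

Otherwise $Z\le2\varsigma$. Lemma 1 gives $|b|_\infty\le2\sqrt n\,\varsigma$ and

$$\frac1n\sum_i|\langle\xi_i,b_i\rangle|\le Z^2+\rho|b|_\infty\le6\varsigma^2.$$

Project each $b_i$ orthogonally onto $\operatorname{span}\{\xi_j\}_j$. The resulting family lies in $\mathcal U$ and is still within $n\rho$ of $P_\sigma(\epsilon\xi)$. ∎

**Lemma 4.** *For both greedy methods, $\operatorname{dist}(P_{\sigma_k}\xi,\mathcal U)\le n(2^{-k}\varsigma+13Q_k)$.*

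*Proof.* Let $d_j=\operatorname{dist}(P_{\sigma_j}\xi,\mathcal U)$, using the same family $\xi=\xi(w_k)$ for every $j$. By (3), $d_1\le n\varsigma/2$, which settles $k=1$.

Consider Algorithm 1. For $j<k$, let $z_j=(z_{j,i})_i$ be the family balanced in epoch $j$. By (4),

$$|z_j-\xi|_1\le\rho_j:=q_j+q_{j-1}+\eta\sum_{l=j}^{k-1}q_l.$$

By (2), $|z_j|_2\le\varsigma+\sqrt n\rho_j$, so Lemma 3 applies. Lemma 2, together with the convexity and sign invariance of $\mathcal U$, gives $d_{j+1}\le\frac12d_j+\frac32n\rho_j$. Therefore

$$d_k\le2^{-k}n\varsigma+3n\sum_{j<k}2^{j-k}\rho_j\le2^{-k}n\varsigma+3n(1+2+2\eta)Q_k,$$

which is within the claimed bound.

For the offline method and $k\ge2$, the order $\sigma_k$ is built from $z=g_{k-1}-m_k$. By (4), $|z-\xi|_1\le\rho:=(2+\eta)q_{k-1}$. Every iterate of epoch $k-1$ is within $\alpha n|g_{k-1}|_1\le\alpha n(\varsigma+q_{k-1})$ of $w_{k-1}$. Hence

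$$|z|_\infty\le\varsigma+2\eta(\varsigma+q_{k-1})\le2\max\{\varsigma,\rho\}.$$

Lemmas 1 and 3 give $d_k\le3n\rho\le13nQ_k$, since $q_{k-1}\le2Q_k$. ∎

**Lemma 5.** *For both greedy methods, $D_k\le10\alpha\Lambda+2^{-k}\eta\varsigma+17\eta Q_k$.*

*Proof.* Let $u\in\mathcal U$ be closest to $P_{\sigma_k}\xi$, and put $v=u-\frac12\xi$. Each $v_i$ lies in $\operatorname{span}\{\xi_j\}_j$, and

$$|v|_\infty\le\tfrac52\sqrt n\,\varsigma,\qquad\frac1n\sum_i|\langle\xi_i,v_i\rangle|\le\tfrac{13}2\varsigma^2.$$

Example $i$ is visited at $w_k-\alpha\sum_{j\prec i}g_{k,j}$. By (4) and Lemma 4, this point is within $\alpha n(2^{-k}\varsigma+14Q_k)$ of $w_k-\alpha v_i$. Thus

$$D_k\le J+\eta(2^{-k}\varsigma+14Q_k),\qquad J:=\frac1n\sum_i\|\nabla f_i(w_k-\alpha v_i)-\nabla f_i(w_k)\|.$$

If $G_k>\varsigma/\sqrt n$, smoothness gives $J\le\frac52\alpha L\sqrt n\,\varsigma\le\frac52\eta G_k\le3\eta Q_k$.

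Otherwise $w_k$ is near-stationary, and

$$\frac1n\sum_i|\langle\nabla f_i(w_k),v_i\rangle|\le\tfrac{13}2\varsigma^2+G_k|v|_\infty\le9\varsigma^2.$$

Assumption 3 then gives

$$J\le\tfrac52\alpha\sqrt n\,L_0\varsigma+\alpha L_1\varsigma^2\big(9+\tfrac{25}4\eta\big)\le10\alpha\Lambda.$$

The claim follows in both cases. ∎

**Lemma 6.** *Fix $n,L,F,\nu,B$, let $K$ be large enough, and run SGD on (7) with any $\alpha\in(0,1/L]$. If $\eta\le1/8$, assume that the orders satisfy $\mathbb E\operatorname{sp}(\sigma_k)\ge B$ for all $k\ge2$. Then $\mathbb E\mathcal E\ge\delta^2/1152$.*

*Proof.* Put $\theta=\alpha L$, $C=-(p_1+p_2)$, $R=p_1-p_2$ and $A=|p_1|+|p_2|$. Since $\psi'(p)=\frac34p+\frac14|p|$, one step on an example with label $y$ gives

$$C^+=\big(1-\tfrac34\theta\big)C+\tfrac14\theta A,\qquad|R^+-R+2\alpha\nu y|\le\theta A.\tag{9}$$

In particular $C\ge0$ throughout. Also $|R|\le A$ and $\|\nabla f\|\ge\frac L2\sqrt{p_1^2+p_2^2}\ge LC/3$. Write $C_k$ for the value at $w_k$. Within a given epoch, write $A_t,R_t$ for the values before step $t$.

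*Case 1: $\alpha\lambda T\le1/2$.* The third coordinate of the gradient stays at least $\delta(1-\alpha\lambda)^T\ge\delta/2$. So $\mathcal E\ge\delta^2/4$.

*Case 2: $\alpha\lambda T>1/2$ and $\eta\le1/8$.* Let $\bar A=\frac1n\sum_tA_t$ in epoch $k$. By (9),

$$A_t\ge|R_t|\ge|R_1-2\alpha\nu Y_t|-\eta\bar A.$$

Averaging gives $(1+\eta)\bar A\ge2\alpha\nu\operatorname{sp}(\sigma_k)$. Hence

$$C_{k+1}\ge\big(1-\tfrac34\theta\big)^n\big(C_k+\tfrac14\eta\bar A\big)\ge\big(1-\tfrac34\eta\big)C_k+\tfrac38\eta\,\alpha\nu\operatorname{sp}(\sigma_k).$$

It follows that $\mathbb EC_k\ge\frac12\alpha\nu B\big(1-(1-\frac34\eta)^{k-2}\big)$ for $k\ge2$.

Here $\eta K=\alpha LT>L/(2\lambda)\ge4$. For $k>K/2$ we have $k-2\ge K/4$, so $\mathbb EC_k\ge\alpha\nu B/4$. By Jensen's inequality, $\mathbb E\mathcal E\ge(\alpha L\nu B)^2/288$. Finally, $\alpha L\nu B>L\nu B/(2\lambda T)=\delta/2$.

*Case 3: $\eta>1/8$.* Applying (9) at step $n-1$ gives $A_{n-1}+A_n\ge\alpha\nu$. The last two steps of the epoch then give $C_{k+1}\ge\theta\alpha\nu/16$. Since $\theta>1/(8n)$, we have $G_k\ge\nu/(3072n^2)$ for all $k\ge2$. This exceeds $\delta$ for large $K$, so $\mathcal E\ge\delta^2/2$. ∎
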